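\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ejem}[teo]{Example}

\newcommand{\EV}{\operatorname{EV}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The discrete spectrum of polynomials in heavy-tailed Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider independent real Wigner matrices whose entries have a common symmetric law with a power tail of index $\alpha\in(0,2)\cup(2,4)$. For every nonconstant selfadjoint polynomial in these matrices we find a normalization $n^\kappa(\log n)^\ell$ under which the eigenvalues converge in law to those of a nonzero random compact operator. For $2<\alpha<4$, the limit is given by cyclic monotone independence when $\alpha$ is above a threshold that depends on the polynomial. Below that threshold the norm has a larger order.
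\end{abstract}

\section{Introduction}

Free probability describes the spectrum of a polynomial in independent Wigner matrices. When the entries have a finite fourth moment, the description includes the extreme eigenvalues: the norm converges to the norm of the same polynomial in free semicircular elements \cite{HT,And}.

A different calculus applies when the limiting spectrum is discrete. Following \cite{Shl}, Collins, Hasebe and Sakuma \cite{CHS} proved that matrices which converge to compact operators are asymptotically \emph{cyclically monotone} with respect to randomly rotated matrices. Arizmendi and Celestino \cite{AC} derived from this rule formulas such as
\begin{equation}\label{eq:AC}
\EV\Big(\sum_i b_iac_i\Big)=\bigsqcup_j\lambda_j\EV(a),
\end{equation}
where $\EV$ is the multiset of eigenvalues and the $\lambda_j$ are the eigenvalues of $(\tau(c_ib_j))_{i,j}$. An operator model was given in \cite{CLS}, and fluctuations in related finite rank models were found in \cite{CFHLS}. In these works the discrete part is prescribed in advance.

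Wigner matrices without a fourth moment produce a discrete spectrum by themselves. Throughout the paper, $w$ is a real random variable such that
\begin{equation}\tag{H}\label{H}
w\overset{d}{=}-w,\qquad s^\alpha\,\Pb(|w|>s)\xrightarrow[s\to\infty]{} c_w\in(0,\infty),\qquad \alpha\in(0,2)\cup(2,4),
\end{equation}
with $\E w^2=1$ if $\alpha>2$. The matrices $W_1,\dots,W_d$ are independent, real symmetric and of size $n$, and their entries on and above the diagonal are independent copies of $w$. We put
$$X_c=n^{-\gamma}W_c,\qquad \gamma=\max\{1/2,1/\alpha\},\qquad \beta=2/\alpha-1/2 .$$
This is the scaling in which the empirical spectral distribution converges. For one matrix the following is known.

\begin{teo}[Soshnikov \cite{Sos}; Auffinger, Ben Arous and P\'ech\'e \cite{ABP}]\label{T:ABP}
The positive eigenvalues of $n^{-2/\alpha}W_1$ converge in law to a Poisson process with $\frac{c_w}{2}s^{-\alpha}$ points in $(s,\infty)$ on average.
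\end{teo}

For a single matrix with dependent entries one obtains Poisson cluster processes \cite{DMP,BCHJ}. The joint distribution of several heavy Wigner matrices with respect to the normalized trace was found by Male \cite{Male}. We are not aware of a result that gives even the order of the norm of a general polynomial in $X=(X_1,\dots,X_d)$. Our main theorem gives both the order and the limit law.

\begin{teo}\label{T:main}
Assume \eqref{H}. Let $P$ be a nonconstant selfadjoint polynomial in $d$ non-commuting variables, and let $\kappa>0$ and $\ell\ge0$ be the numbers in Definition \ref{D:exp}, which depend only on $P$ and $\alpha$. There is a random compact selfadjoint operator $L$, almost surely nonzero, such that
$$\EV\Big(\frac{P(X)}{n^\kappa(\log n)^\ell}\Big)\longrightarrow \EV(L)\qquad\text{in law.}$$
In particular $n^{-\kappa}(\log n)^{-\ell}\|P(X)\|$ converges in law to a variable with values in $(0,\infty)$.
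\end{teo}

No genericity of $P$ is assumed. The pair $(\kappa,\ell)$ is a maximum over finitely many trees, and $L$ is built from a cascade of Poisson processes, Gaussian variables and copies of $w$. Applied to $P^*P$, the theorem gives the singular values of any nonconstant polynomial. We do not treat $\alpha=2$, $\alpha=4$, asymmetric entries or slowly varying corrections to the tail.

For $2<\alpha<4$ one may picture $X_c$ as $s_c+n^\beta a_c$, with $s_c$ semicircular and $a_c$ compact, and guess that the two families are cyclically monotone. Theorem \ref{T:cm} decides when this guess is right. There is a threshold $\alpha_P\in[2,4)$ such that for $\alpha>\alpha_P$ the limit has the form \eqref{eq:AC}, while for $2<\alpha<\alpha_P$ the norm exceeds the guess by a power of $n$. For instance, $\|X_1^2X_2X_1^2\|$ has order $n^{4/\alpha-1}$ for $8/3<\alpha<4$ and order $n^{8/\alpha-5/2}$ for $2<\alpha<8/3$.

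The main difficulty is that many configurations of large entries compete, and their contributions may cancel between monomials. We lift every walk to a tree, so that all cancellations are recorded in one coefficient per tree. We then show that identifying vertices of a tree never increases the order of its contribution. Several tools are adapted from other settings: graph matrices \cite{AMP}, Gaussian limits of graph statistics \cite{JN}, and Poisson limits for strictly balanced subgraphs \cite{JLR}. The simplest part of our cascade is the Poisson weighted infinite tree used in \cite{BCC}. The logarithms come from products of heavy-tailed variables, as in \cite{DR}.

Section 2 recalls cyclic monotone independence and the inequalities that we use. Section 3 defines the exponents and proves the two theorems. Section 4 works out examples.

\section{Preliminaries}

\subsection{Cyclic Monotone Independence}

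For a Hermitian matrix or a compact selfadjoint operator $A$, we write $\EV(A)$ for the multiset of its nonzero eigenvalues. As in \cite{CHS}, we list it as two sequences $\lambda_1^+\ge\lambda_2^+\ge\dots\ge0$ and $\lambda_1^-\le\lambda_2^-\le\dots\le0$, padded with zeros. Convergence of $\EV$ refers to the supremum distance on pairs of null sequences. By Weyl's inequality, $\EV$ is $1$-Lipschitz for the operator norm.

We call $1,\dots,d$ \emph{colours}, denote words in the colours by $\sigma$, and write $\bar\sigma$ for the reversed word. Let $\F$ be the full Fock space with basis $(\delta_\sigma)$, let $s_1,\dots,s_d$ be the standard free semicircular operators on it, and let $\tau$ be the vacuum state. Put $U_0=1$, $U_1=x$ and $U_{j+1}=xU_j-U_{j-1}$. If $\sigma=c_1^{j_1}\cdots c_r^{j_r}$ with $c_i\ne c_{i+1}$, put $U_\sigma=U_{j_1}(x_{c_1})\cdots U_{j_r}(x_{c_r})$. These polynomials form a basis, and $U_\sigma(s)\delta_\emptyset=\delta_\sigma$.

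\begin{defi}
If $\alpha>2$, the coefficients $\hat P(\sigma)$ are defined by $P=\sum_\sigma\hat P(\sigma)U_\sigma$. If $\alpha<2$, then $\hat P(\sigma)$ is the coefficient of the monomial $x_\sigma$ in $P$.
\end{defi}

For $\alpha>2$ and $P=x_{\sigma_0}$, the free Wick formula reads as follows: $\hat P(\sigma)$ is the number of sets of pairs of positions in $\sigma_0$ that can be removed, by repeatedly erasing two adjacent equal letters, so as to leave $\sigma$.

From now on $P$ is nonconstant and selfadjoint, of degree $D$. For $\alpha>2$, let $k\ge1$ be the length of the longest run of one letter in a word with $\hat P(\sigma)\ne0$. Define Hermitian matrices with finitely many nonzero entries, acting on $\F$, by
\begin{equation}\label{eq:Lambda}
\Lambda_c(\sigma,\sigma')=\hat P(\sigma\, c^k\,\bar\sigma'),\qquad c=1,\dots,d .
\end{equation}

Let $a_1,\dots,a_d$ be compact selfadjoint operators with $a_ca_{c'}=0$ for $c\ne c'$, and let $\Pi$ be the projection onto $\delta_\emptyset$. The operators $\mathbf a_c=a_c\otimes\Pi$ and $\mathbf s_c=1\otimes s_c$ satisfy
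\begin{equation}\label{eq:cm}
\mathbf a_c\,Q(\mathbf s)\,\mathbf a_{c'}=\tau(Q(s))\,\mathbf a_c\mathbf a_{c'}
\end{equation}
for every polynomial $Q$. This is the operator form of cyclic monotone independence \cite{AC,CLS}. It leads to the following prediction.

\begin{prop}\label{P:pred}
As a polynomial in $t$, the operator $P(\mathbf s+t\mathbf a)$ has degree at most $k$, and the coefficient of $t^k$ is $\sum_c a_c^k\otimes\Lambda_c$.
\end{prop}

\begin{proof}
Expand $U_\sigma(\mathbf s+t\mathbf a)$. A term in which two different Chebyshev factors contain an $\mathbf a$ vanishes. Indeed, apply \eqref{eq:cm} to two successive occurrences that lie in different factors. Either their colours differ, or the state of the product between them is zero by freeness. Hence the degree is at most $k$, and the terms of degree $k$ are $\hat P(\sigma c^k\bar\sigma')\,U_\sigma(\mathbf s)\mathbf a_c^kU_{\sigma'}(\mathbf s)^*=\Lambda_c(\sigma,\sigma')\,a_c^k\otimes\delta_\sigma\delta_{\sigma'}^*$.
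\end{proof}

\subsection{Inequalities for Independent Entries}

\begin{teo}[Theorem 1 in \cite{dPMS}]\label{T:dec}
Let $\zeta=(\zeta_z)$ be a finite family of independent random variables, and let $\zeta^1,\dots,\zeta^p$ be independent copies of it. For functions $f_{z_1\dots z_p}$ with values in a Banach space,
$$\Pb\Big(\Big\|\sum f_{z_1\dots z_p}(\zeta_{z_1},\dots,\zeta_{z_p})\Big\|\ge s\Big)\le C_p\,\Pb\Big(C_p\Big\|\sum f_{z_1\dots z_p}(\zeta^1_{z_1},\dots,\zeta^p_{z_p})\Big\|\ge s\Big),$$
where the sums run over distinct $z_1,\dots,z_p$ and $C_p$ depends only on $p$.
\end{teo}

\begin{teo}\label{T:norm}
Let $A$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and symmetrically distributed. With a universal constant $C$:
\begin{enumerate}
\item {\rm(Theorem 1.1 and Corollary 3.2 in \cite{BvH})} Conditionally on the numbers $|A_{ij}|$, the mean of $\|A\|$ is at most $C\max_i(\sum_jA_{ij}^2)^{1/2}+C\max_{i,j}|A_{ij}|\sqrt{\log n}$.
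\item {\rm(\cite{Lat}, applied to the two triangles of $A$)} $\E\|A\|\le C\max_i(\sum_j\E A_{ij}^2)^{1/2}+C(\sum_{i,j}\E A_{ij}^4)^{1/4}$.
\end{enumerate}
\end{teo}

We write $\|\xi\|_r=(\E|\xi|^r)^{1/r}$ for every $r>0$, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $O_\Pb$, $o_\Pb$ for orders in probability. Random matrices $Z_{n,\eps}$ are called \emph{negligible} if
$$\lim_{\eps\to0}\limsup_{n\to\infty}\Pb(\|Z_{n,\eps}\|>s)=0\qquad\text{for all }s>0 .$$

\section{Main Results}

\subsection{Trees and Growth Exponents}

A \emph{cell} over a set $V$ is a pair $z=(c,\{x,y\})$, where $c$ is a colour and $x,y\in V$ may be equal. The independent entries of $W_1,\dots,W_d$ are thus variables $w_z$ indexed by the cells over $[n]=\{1,\dots,n\}$.

\begin{defi}
A \emph{shape} $F$ consists of a finite vertex set, a set of cells over it called edges, multiplicities $m_e\ge1$ on the edges, and two marked vertices $u,v$, possibly equal. We put $|F|=\sum_em_e$.
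\begin{enumerate}
\item The \emph{level} $m(x)$ of a vertex is the largest multiplicity of an edge at $x$, or $0$ if $x$ is isolated. The vertex is \emph{heavy} if $m(x)>\alpha/2$, and \emph{light} otherwise. An edge $e$ is \emph{tight at} $x$ if $x$ is a heavy endpoint and $m_e=m(x)$. It is \emph{tight} if it is tight at some endpoint.
\item Join two heavy vertices when an edge between them is tight at both. Each connected component $V_B$ determines a \emph{block} $B$. The elements of $V_B$ are its \emph{own vertices}, and they have a common level $m_B$. Its edge set $E_B$ consists of the edges that are tight at an own vertex. The other endpoints of these edges are its \emph{roots}; they have level greater than $m_B$.
\item The \emph{weight} $\rho(x)$ is $1$ if $x$ is isolated and unmarked, and $\max\{m(x)/\alpha,1/2\}$ otherwise. We put
$$\rho(F)=\sum_x\rho(x),\qquad \ell(F)=\frac1\alpha\sum_Bm_B(|E_B|-1),\qquad N_F=n^{\rho(F)}(\log n)^{\ell(F)}.$$
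\end{enumerate}
\end{defi}

\begin{defi}\label{D:exp}
Let $T$ be a shape whose graph is a tree with at least one edge. A \emph{tour} of $T$ is a walk from $u$ to $v$ that traverses each edge $e$ exactly $m_e$ times. Let $\hat P(T)$ be the sum, over all tours, of $\hat P(\sigma)$, where $\sigma$ is the word of colours read by the tour. We call $T$ \emph{active} if $\hat P(T)\ne0$. Put
$$\kappa(T)=\begin{cases}\rho(T)-\gamma|T|&\text{if $T$ has a heavy vertex,}\\ \beta&\text{otherwise.}\end{cases}$$
We define $(\kappa,\ell)$ as the lexicographic maximum of $(\kappa(T),\ell(T))$ over the active trees. The active trees that attain it are called \emph{dominant}.
\end{defi}

Active trees have $|T|\le D$, so there are finitely many. In a tree with a tour, the edges of odd multiplicity form the path from $u$ to $v$. Hence all light vertices lie on this path and have degree at most two. If there is no heavy vertex, then $\alpha>2$ and $T$ is a \emph{simple path}, meaning a path from $u$ to $v$ with all multiplicities $1$. For either range of $\alpha$, the simple path that reads a nonempty word with $\hat P(\sigma)\ne0$ is active. This shows that $\kappa>0$.

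Let $a_c$ be the direct sum of the matrices $\left(\begin{smallmatrix}0&t\\t&0\end{smallmatrix}\right)$ over the points $t$ of the Poisson process in Theorem \ref{T:ABP}. We take $a_1,\dots,a_d$ independent and acting on orthogonal spaces. Our second theorem says when the prediction of Proposition \ref{P:pred} is correct.

\begin{teo}\label{T:cm}
There is a number $\alpha_P$, depending only on $P$, with
$$2\le\alpha_P\le4-\frac{4}{\max\{D-k,2\}},$$
and with $\alpha_P=2$ if $k=1$, such that the following holds under \eqref{H}.
\begin{enumerate}
\item If $\alpha_P<\alpha<4$, then $(\kappa,\ell)=(k\beta,0)$ and, in law,
$$\EV\big(n^{-k\beta}P(X)\big)\longrightarrow\bigsqcup_{c=1}^d\ \bigsqcup_{\lambda\in\EV(\Lambda_c)}\lambda\,\EV(a_c^k).$$
\item If $2<\alpha<\alpha_P$, then $\kappa>k\beta$.
\end{enumerate}
\end{teo}

\subsection{Expansion over Trees}

Let $h_m$ be the monic Hermite polynomial ($h_2(t)=t^2-1$) if $\alpha>2$, and let $h_m(t)=t^m$ if $\alpha<2$. The matrix of a shape is
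$$M_F=\sum_{\varphi}\ \prod_e h_{m_e}(w_{\varphi(e)})\ \delta_{\varphi(u)}\delta_{\varphi(v)}^*,$$
where $\varphi$ runs over the injections of its vertex set into $[n]$ and $(\delta_i)$ is the standard basis.

A \emph{labelling} of a tree $T$ is a map $\varphi$ from its vertices to $[n]$, not necessarily injective, together with a partial matching of its edges of multiplicity $1$. The matching is empty if $\alpha<2$. We require:
\begin{itemize}
\item[(L1)] two partners have the same cell under $\varphi$, and they do not meet at a vertex of degree two;
\item[(L2)] two unmatched edges with a common endpoint have different cells under $\varphi$.
\end{itemize}
The matching and the partition into fibres of $\varphi$ form a \emph{folding} of $T$. A folding defines a shape $F$. Its vertices are the fibres, and its edges are the images of the unmatched edges, with multiplicities added. The folding is \emph{trivial} if all fibres are singletons; then nothing is matched and $F=T$.

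\begin{prop}\label{P:exp}
We have
$$P(X)=\hat P(\emptyset)I+\sum_{T\ \mathrm{active}}\frac{\hat P(T)}{|\Aut T|}\,n^{-\gamma|T|}\sum_{\text{\rm foldings of }T}M_F .$$
\end{prop}

\begin{proof}
Write the entries of each monomial as sums over walks in $[n]$. Each step of a walk uses a cell. Suppose first that $\alpha>2$. We have $t^m=\sum_\pi h_{m-2|\pi|}(t)$, where $\pi$ runs over the partial matchings of $m$ points. So the product of the entries along a walk is a sum over partial matchings of its steps in which partners use the same cell. The summand is $\prod_zh_{n_z}(w_z)$, where $n_z$ is the number of unmatched steps that use $z$.

If two consecutive steps are partners, they go to a vertex and come back. Summing over that vertex gives a factor $n$, which cancels the normalization of the two steps. Erase such pairs for as long as possible; the set of erased pairs does not depend on the order. By the free Wick formula, $P(X)$ becomes a sum over words $\sigma$, walks that read $\sigma$, and matchings with no consecutive partners, with coefficient $\hat P(\sigma)n^{-\gamma|\sigma|}$. For $\alpha<2$ the same holds trivially, with the empty matching.

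We now lift such a walk to a tree, starting from a single vertex. If the next step is unmatched and the current vertex already has an unmatched edge with the cell of that step, we follow this edge. Otherwise we create an edge to a new vertex. The result is a tree with a tour and a labelling. Here we use that two edges of multiplicity $1$ are consecutive in a tour exactly when they meet at a vertex of degree two. By (L2), every tree with a tour and a labelling arises exactly once, up to isomorphism. The conditions (L1), (L2) and the Hermite product do not depend on the tour, and $\Aut T$ acts freely on tours. Summing over tours, and grouping the labellings by their folding, gives the formula.
\end{proof}

The \emph{core} of a shape consists of its heavy vertices and the edges between them. We call a shape \emph{regular} if its core is nonempty, no loop is tight, and the rest of the shape is a union of paths with multiplicities $1$, disjoint outside the core, of the following kinds:
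\begin{itemize}
\item \emph{bridges}, which have length at least two and meet the core exactly at their ends;
\item two \emph{tails}, possibly of length zero, which lead from $u$ and $v$ to core vertices $u'$ and $v'$.
\end{itemize}

\begin{lem}\label{L:fold}
Let $F$ come from a folding of an active tree $T$.
\begin{enumerate}
\item We have $\rho(F)\le\rho(T)$.
\item If $T$ has a heavy vertex and $\rho(F)=\rho(T)$, then $\ell(F)\le\ell(T)$. Moreover $F$ becomes regular when its isolated unmarked vertices are deleted.
\item If $T$ has no heavy vertex and the folding is not trivial, then $\rho(F)-|T|/2<\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
We first observe:
\begin{equation}\tag{$*$}
\text{if a light vertex of $T$ is alone in its fibre, then its edges are unmatched.}
\end{equation}
Indeed, a partner would have the same cell, so it would meet the same vertex, against (L1).

1) For a vertex $x$ of $F$, call $\sum_{\tilde x\in x}\rho(\tilde x)-\rho(x)$ the \emph{loss} at $x$. We show that it is nonnegative. If $x$ is isolated and unmarked, its elements are light, and by $(*)$ there are at least two of them. If $x$ is any other light vertex, then $\rho(x)=1/2$, and the loss vanishes only if $x$ consists of one light vertex.

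Let $x$ be heavy and let $e$ be tight at $x$. Every unmatched edge over $e$ has an endpoint in $x$, and two if $e$ is a loop. By (L2), no vertex meets two of these edges. Hence $m(x)\le\sum_{\tilde x\in x}m(\tilde x)$, and for a loop the left side can be doubled. Also $m(\tilde x)/\alpha\le\rho(\tilde x)$, strictly if $\tilde x$ is light. So the loss is nonnegative. If it is zero, then $e$ is not a loop and
\begin{equation}\tag{$**$}
\text{each $\tilde x\in x$ is heavy and meets exactly one edge over $e$, which is tight at $\tilde x$.}
\end{equation}
Here and below, edges over $e$ are understood to be unmatched.

2) All losses vanish, so no loop is tight. A light vertex of $T$ is either alone in its fibre, with unmatched edges, or lies in an isolated unmarked fibre, with matched edges. Adjacent light vertices are of the same kind, and marked ones are of the first kind. The maximal runs of the first kind along the path from $u$ to $v$ give the tails and the bridges. This proves regularity.

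Next, $\alpha\ell(F)=\sum_{e\text{ tight}}m_e-\sum_Bm_B$. By $(**)$, edges over tight edges are tight, so the first sum is at most the same sum for $T$. Choose an own vertex $x_B$ in each block of $F$, so that $m_B=\sum_{\tilde x\in x_B}m(\tilde x)$. By $(**)$, a path of edges that are tight at both ends lifts, from any starting point, to a path with the same property. Hence each block of $T$ has an own vertex in some $x_B$. So the second sum is at least the same sum for $T$.

3) Here $\rho(T)=(|T|+1)/2$, so we need a total loss greater than $1/2-\beta=1-2/\alpha$. Let $x$ be the fibre of the first vertex, starting from $u$, that is not alone in its fibre. Either $x$ is marked or, by $(*)$ applied to the preceding vertex, it is not isolated. If $x$ is light, its loss is at least $1/2>1-2/\alpha$. If $x$ is heavy, let $e$ be tight at $x$. If $e$ is a loop, then $x$ has at least $2m(x)$ elements, and the loss exceeds $1$. Otherwise each of the two endpoints $y$ of $e$ has at least $m(y)\ge2$ elements, and so a loss of at least $m(y)(1/2-1/\alpha)\ge1-2/\alpha$.
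\end{proof}

\subsection{The Norm of a Shape}

Let $B$ be a block, and put $b_B=\big(n^{|V_B|}(\log n)^{|E_B|-1}\big)^{1/\alpha}$. If $F$ has $l$ light vertices, none of them isolated and unmarked, then $N_F=n^{l/2}\prod_Bb_B^{m_B}$.

A \emph{copy} of $B$ is an injection $\psi$ of its own vertices and roots into $[n]$. For $e\in E_B$ and $E\subset E_B$ put
$$\xi_e=\max\{1,|w_{\psi(e)}|\},\qquad \xi_\psi=\prod_{e\in E_B}\xi_e,\qquad \chi_e=\frac{\alpha\log\xi_e}{\log n},\qquad\chi(E)=\sum_{e\in E}\chi_e,$$
and let $\nu(E)$ be the number of own vertices met by $E$. The \emph{size} of the copy is $t_\psi=\pm\xi_\psi/b_B$, with the sign of $\prod_ew_{\psi(e)}$. Its \emph{margin} is the minimum of the numbers $\chi_e$ and of the numbers $\nu(E)-\chi(E)$ for $\emptyset\ne E\ne E_B$. For $0<\eps<1$, the copy is \emph{special} if $\eps<|t_\psi|<1/\eps$ and its margin exceeds $\eps^5$. A special copy has $\chi(E_B)=|V_B|+o(1)$.

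We need two facts about one copy. First, if $\xi_1,\dots,\xi_p\ge1$ are independent with tails $O(s^{-\alpha})$, comparing $\alpha\log\xi_i$ with exponential variables gives
\begin{equation}\label{eq:tail}
\Pb(\xi_1\cdots\xi_p>s)\le Cs^{-\alpha}(1+\log s)^{p-1},\qquad s\ge1 .
\end{equation}
Second, on the set $\eps<t<1/\eps$ we have the weak convergence
\begin{equation}\label{eq:int}
n^{|V_B|}\,\Pb\big((|t_\psi|,\chi)\in\cdot\,\big)\longrightarrow c_w^{|E_B|}\,\alpha t^{-\alpha-1}dt\,d\chi .
\end{equation}
Here $d\chi$ is Lebesgue measure in all coordinates but one on the simplex $\{\chi\ge0:\chi(E_B)=|V_B|\}$, and a unit mass if $|E_B|=1$. For one edge this is \eqref{H}. In general, condition on all edges but one. Apply \eqref{H} to that edge, and the relation $\E[\xi_e^\alpha;\chi_e\le x]=(c_wx+o(1))\log n$ to the others. This gives \eqref{eq:int} on the region where all $\chi_e>\eta$. By the same relation and \eqref{eq:tail}, the remaining region has mass $O(\eta\eps^{-\alpha})+o(1)$.

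Let $\mu_B$ be the measure induced on (size, margin) by the right side of \eqref{eq:int}, with a fair sign, restricted to positive margins. It is the product of $|t|^{-\alpha-1}dt$ and a finite measure, and it is \emph{not zero}. To see this, let each own vertex spread a unit mass equally over the edges of $B$ that meet it. Since $V_B$ is connected, the resulting $\chi$ has positive margin.

\begin{lem}\label{L:block}
Let $0<r<\alpha<q$, fix the images of the roots, and let $S=(\sum_\psi|t_\psi|^q)^{1/q}$. Let $S_\eps$ be the same expression with the sum restricted to the copies that are not special. Then
$$\|S\|_r\le C,\qquad \lim_{\eps\to0}\limsup_{n\to\infty}\|S_\eps\|_r=0 .$$
The first bound uses only that the $\xi_e$ are independent with tails $O(s^{-\alpha})$. Both remain true if each edge of $B$ reads its own independent family of entries.
\end{lem}

\begin{proof}
We use only first moments and union bounds, which gives the last assertion. There are at most $n^{|V_B|}$ copies. For fixed $\eps\le1$ and large $n$, \eqref{eq:tail} gives
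$$\sum_\psi\E\big[|t_\psi|^q;|t_\psi|\le\eps\big]\le C\eps^{q-\alpha},\qquad \sum_\psi\E\big[|t_\psi|^r;|t_\psi|\ge1/\eps\big]\le C\eps^{\alpha-r}.$$
Since $x\mapsto x^{r/q}$ is concave and subadditive, the case $\eps=1$ gives $\|S\|_r\le C$. The same bounds dispose of the terms of $S_\eps$ with $|t_\psi|\notin(\eps,1/\eps)$.

Put $\eta=\eps^5$ and consider the copies with $\eps<|t_\psi|<1/\eps$. By \eqref{eq:int}, the expected number of those with margin in $[-\eta,\eta]$ is $O(\eta\eps^{-\alpha})+o(1)=O(\eps)+o(1)$. A margin below $-\eta$ means that $\chi(E)>\nu(E)+\eta$ for some $E$. The cells of $E$ can be placed in at most $n^{\nu(E)}$ ways, so by \eqref{eq:tail} this occurs with probability $o(1)$. Thus, with probability $1-O(\eps)-o(1)$, all these copies are special. H\"older's inequality and the first bound, with a larger $r$, finish the proof.
\end{proof}

Put $m_0=\lfloor\alpha/2\rfloor$. For $m\ge m_0$ fix exponents $q_m$ with
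$$mq_m<\alpha<(m+1)q_m,\qquad q_{m_0}=2 .$$
They decrease with $m$. We can and do require $q_1<1$ if $\alpha<2$, and $q_3<1<q_2$ if $\alpha>2$.

\begin{prop}\label{P:HS}
Let $F$ have $l$ light vertices and no isolated unmarked vertex. Let the cells over $[n]$ carry i.i.d.\ symmetric random vectors $\zeta_z$. Take a function $f_B$ of $(\zeta_e)_{e\in E_B}$ for each block, and a function $f_e$ of $\zeta_e$ for each edge that is not tight. Assume that these functions are odd in $\zeta_e$ when $m_e$ is odd, and have mean zero in $\zeta_e$ when $m_e=2<\alpha$. Put
$$A_e=\|f_e\|_{q_{m_e}},\qquad A_B=\Big\|\Big(\sum_\psi|f_B(\zeta_\psi)|^{q_{m_B-1}}\Big)^{1/q_{m_B-1}}\Big\|_{q_{m_B}},$$
where $\psi$ runs over the copies with fixed roots and each edge reads its own independent family. Let $M$ be defined as $M_F$, with these functions in place of the factors $h_{m_e}$. Then, with $C=C(F,\alpha)$,
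$$\Pb\Big(\|M\|_\HS>s\,n^{l/2}\prod_BA_B\prod_eA_e\Big)\le Cs^{-1/C},\qquad s\ge1 .$$
\end{prop}

\begin{proof}
By Theorem \ref{T:dec} we may assume that each edge reads its own independent family. Let $\varphi$ be an injection defined on the vertices of level greater than $m$. Let $Z_m(\varphi)$ be the sum, over its injective extensions, of $\delta_{\varphi(u)}\delta_{\varphi(v)}^*$ times the factors of multiplicity at most $m$. We prove by induction on $m\ge m_0$ that
\begin{equation}\label{eq:ind}
\big\|\,\|Z_m(\varphi)\|_\HS\big\|_{q_m}\le Cn^{l/2}\prod_{m_B\le m}A_B\prod_{m_e\le m}A_e .
\end{equation}
The case of the largest level, with Markov's inequality, is the claim.

For $m=m_0$ there are at most $n^l$ terms. Two of them are orthogonal in $L^2$ unless they agree on $u$, on $v$ and on the cell of every edge involved. So each term is orthogonal to all but boundedly many others, and \eqref{eq:ind} follows.

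Let $m>m_0$, $q=q_{m-1}$ and $r=q_m$. An edge of multiplicity $m$ that is not tight has both ends of level greater than $m$. It gives an independent scalar factor of $Z_m(\varphi)$, of norm $A_e$. What remains is $Z=\sum_\psi f(\psi)Z_{m-1}(\varphi,\psi)$, where $\psi$ places the vertices of level $m$ and $f=\prod_{m_B=m}f_B$. We claim that
\begin{equation}\label{eq:step}
\E\|Z\|_\HS^r\le C\,\E\Big(\sum_\psi|f(\psi)|^q\,\|Z_{m-1}(\varphi,\psi)\|_\HS^q\Big)^{r/q}.
\end{equation}
For $q\le1$ this is the triangle inequality. If $q>1$, then $m$ is odd or $m=2<\alpha$. We may then insert an independent sign for each tight edge of multiplicity $m$ and each cell. For odd $m$ this does not change the law. For $m=2$ we have $r>1$, and it costs a constant by the usual symmetrization, applied to one edge at a time. Each product of signs belongs to boundedly many $\psi$. Taking the second moment in the signs, and using $r\le q\le2$, gives \eqref{eq:step}.

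The matrices $Z_{m-1}$ are independent of $f$. By Jensen's inequality we may replace $\|Z_{m-1}\|_\HS^q$ in \eqref{eq:step} by its mean, which is bounded by induction. Finally $\sum_\psi|f(\psi)|^q$ is at most the product of the corresponding sums for the blocks of level $m$, and these sums are independent. This proves \eqref{eq:ind}.
\end{proof}

For $f_B=\prod_eh_{m_B}(w_e)$ we have $|f_B|\le C\xi_\psi^{m_B}$. Since $mq_m<\alpha<mq_{m-1}$, Lemma \ref{L:block} gives $A_B\le Cb_B^{m_B}$. An isolated unmarked vertex multiplies $M_F$ by $n(1+o(1))$. Hence, for every shape,
\begin{equation}\label{eq:upper}
\|M_F\|_\HS=O_\Pb(N_F).
\end{equation}

\subsection{The Poisson Cascade}

We now find the limit of $M_F/N_F$ for regular shapes with $|F|\le D$. We enlarge the probability space in two ways.

First, each $w_z=w_z^0$ receives independent replicas $w_z^1,w_z^2,\dots$ They will be used to centre the squares. We regard the $j$-th replica of colour $c$ as a new colour. Given $\eps$, only the replicas with $j\le K=\lceil1/\eps\rceil$ are used.

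Second, we separate the small entries from the large ones. For each cell take independent variables $w',w'',w^\circ$, where $w'$ and $w''$ have the law of $w$, and $w^\circ$ has that law conditioned on $|w|\le\log n$. Let $w_z$ be $w'$ if $|w'|>\log n$, and $w^\circ$ otherwise. Define $y_z$ in the same way from $w''$ and $w^\circ$. Both have the law of $w$, the pair is symmetric, and $\Pb(w_z\ne y_z)\to0$. Special copies involve only entries larger than $n^{\eps^5/\alpha}$. So, for large $n$, the family $(y_z)$ is independent of the special copies and of their sizes and margins.

A \emph{pattern} is a loopless block with at most $D$ edges, coloured by the enlarged set of colours, with its multiplicity forgotten. We identify copies that have the same own vertices and the same cells. A \emph{cascade} is a finite set of special copies of patterns, with disjoint sets of own vertices, that can be ordered so that the roots of each copy are own vertices of earlier ones. The \emph{depth} of a copy, and of its own vertices, is one more than the largest depth of its roots. It is $1$ if there are no roots.

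\begin{defi}
The \emph{Poisson cascade} $\G$ is built in $D$ generations. In generation $1$ we consider the patterns without roots. In generation $i>1$ we consider the patterns whose roots are placed on distinct existing vertices, at least one of them of generation $i-1$. Patterns are taken up to isomorphism fixing the roots. For each of them, independently, we attach copies with new own vertices. Their sizes and margins form a Poisson process of intensity $\mu_B/|\Aut B|$, where automorphisms fix the roots.

We write $\G^\eps$ for the set of copies which, together with all their ancestors, are special and use only replicas $j\le K$. It is almost surely finite.
\end{defi}

\begin{lem}\label{L:casc}
Fix $\eps$. With probability tending to one, there is a cascade $\Hc_n$ of depth at most $D$ that contains all the others of depth at most $D$. Together with its sizes and margins, $\Hc_n$ converges in law to $\G^\eps$.
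\end{lem}

\begin{proof}
Put $\eta=\eps^5$.

\emph{Step 1: overlaps.} Let $U\subset[n]$ have bounded size, let $Z$ be a set of cells over $U$, and condition on the entries in $Z$. Consider the special copies with roots in $U$, some own vertex in $U$, and some cell outside $Z$. We claim that their expected number is $o(1)$, uniformly in the conditioning. Let $E\ne E_B$ be the set of edges sent into $Z$. There are $O(n^{|V_B|-\max\{1,\nu(E)\}})$ candidates. A candidate can be special only if $E=\emptyset$ or $\chi(E)<\nu(E)-\eta$. By \eqref{eq:tail}, it is then special with probability at most $Cn^{\chi(E)-|V_B|}(\log n)^C$. The total is $O(n^{-\eta}(\log n)^C)$.

\emph{Step 2: one generation.} The special copies with roots in $U$ and own vertices outside $U$ converge to independent Poisson processes, with intensities $\mu_B/|\Aut B|$ restricted to the special range. We check this on factorial moments. Copies with disjoint own vertices are independent, and by \eqref{eq:int} the tuples of such copies give the Poisson moments. In any other tuple, we can choose the order so that the second copy shares an own vertex with the first and has a cell that the first does not have. Expose the copies in this order. By Step 1, each contributes a factor $O(1)$, and the second contributes $o(1)$.

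\emph{Step 3: all generations.} Let $\Hc$ be a cascade of depth at most $D$ with vertex set $U$. Call it \emph{complete} if no special copy has its roots among the vertices of depth less than $D$ and all its own vertices outside $U$. Call it \emph{clean} if every special copy with roots in $U$ and some own vertex in $U$ uses only cells of $\Hc$.

Completeness depends only on cells with an end outside $U$. By \eqref{eq:int} and Step 2, the expected number of complete cascades of a given isomorphism type therefore converges, as a measure in the sizes and margins. The limit is the product of the $\mu_B$, divided by the number of automorphisms of the type, times the Poisson probability that no further copy is attached. This is the law of $\G^\eps$ on that type. By Step 1, the limit is unchanged if we count only clean cascades.

It remains to show that, for large $n$, a clean and complete cascade $\Hc$ contains every cascade $\Hc'$ of depth at most $D$. Then there is at most one such $\Hc$, the expected numbers are probabilities, and their limits sum to one.

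We argue by induction along the order of $\Hc'$. Let $\psi\in\Hc'$, with own vertex set $V_\psi$. Suppose that the earlier copies of $\Hc'$ belong to $\Hc$, and let $U'$ be their vertex set. By completeness $V_\psi$ meets $U$, so by cleanness all cells of $\psi$ belong to $\Hc$. Split them into nonempty sets $E_i$ according to the copy $\psi_i\in\Hc$ that contains them. Every cell of $\psi$ has an end outside $U'$, so no $\psi_i$ is one of the earlier copies. Hence the own vertices of $\psi_i$ met by $E_i$ are not roots of $\psi$, and they lie in $V_\psi$. Let $\nu_i$ be their number. Then
$$|V_\psi|+o(1)=\sum_i\chi(E_i),\qquad \chi(E_i)\le\nu_i+o(1),\qquad \sum_i\nu_i\le|V_\psi|.$$
If $E_i$ were not the whole edge set of $\psi_i$, we would have $\chi(E_i)<\nu_i-\eta$, which is impossible. So each $E_i$ is the whole edge set of $\psi_i$, and $V_\psi$ is the union of the own vertex sets of the $\psi_i$. Let $\psi_1$ be the earliest of them in $\Hc$. Its roots are outside $V_\psi$, so $E_1$ meets exactly $\nu_1=\chi(E_1)+o(1)$ own vertices of $\psi$. Since $\psi$ has margin greater than $\eta$, the set $E_1$ contains all cells of $\psi$. Thus $\psi=\psi_1\in\Hc$.
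\end{proof}

Next we treat bridges and tails, which occur only for $\alpha>2$. Let $U\subset[n]$ have fixed size, let $i,j\in U$, and let $\sigma$ have length $p$. Put
$$G(i,\sigma,j)=n^{-(p-1)/2}\sum\prod y_z,\qquad Y(i,\sigma)=n^{-p/2}\sum\Big(\prod y_z\Big)\delta_{i_0}.$$
The first sum runs over the walks from $i$ to $j$ that read $\sigma$ and have distinct inner vertices outside $U$. Here $p\ge2$, and the case $i=j$, $\sigma=cc$ is excluded. The second sum runs over the walks $i_0,\dots,i_p=i$ that read $\sigma$ and have $i_0,\dots,i_{p-1}$ distinct and outside $U$. The products run over the cells of the walk, and $Y(i,\emptyset)=\delta_i$.

Let $g(i,\sigma,j)$ be centred Gaussian variables, independent apart from the relation $g(i,\sigma,j)=g(j,\bar\sigma,i)$. Their variance is $2$ if $(i,\sigma,j)=(j,\bar\sigma,i)$, and $1$ otherwise.

Let $F$ be regular, with $l$ light vertices and with tails that read $\sigma$ and $\sigma'$. For an injection $\varphi$ of its core into $U$, let $\mathcal W_\varphi(g)$ be the Wick product of the variables $g$ that correspond to its bridges. It is a polynomial in these variables. Put
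$$R_\varphi=n^{-l/2}\sum\ \prod_{e\text{ outside the core}}y_{\varphi(e)}\ \delta_{\varphi(u)}\delta_{\varphi(v)}^*,$$
where the sum runs over the injective extensions of $\varphi$ to all of $F$.

\begin{lem}\label{L:gauss}
The variables $G$ converge jointly in law to the variables $g$, and they are independent of the $y_z$ with $z$ over $U$. The Gram matrix of finitely many distinct vectors $Y$ tends to the identity in probability. Moreover
$$\big\|R_\varphi-\mathcal W_\varphi(G)\,Y(\varphi(u'),\sigma)\,Y(\varphi(v'),\sigma')^*\big\|_\HS=o_\Pb(1).$$
\end{lem}

\begin{proof}
The independence is clear. In each of the sums $G$, $Y$, $R_\varphi$, a term is orthogonal in $L^2$ to all but boundedly many others. So the terms of $R_\varphi$ with a light vertex in $U$ contribute $O(n^{-1/2})$, and we drop them. For the same reason, truncating and rescaling the $y_z$ changes each sum by an arbitrarily small amount in $L^2$, uniformly in $n$. We may thus assume that the $y_z$ are bounded, symmetric and of variance one.

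Expand a mixed moment of these sums. Each summation index carries a factor $n^{-1/2}$. In a term with nonzero mean, each cell occurs an even number of times. Within one sum the cells are distinct, so each value of an index occurs in at least two of the sums. In the limit only the terms in which every value occurs exactly twice survive. Two indices with the same value then meet the same cells. Hence whole paths from different sums are identified in pairs, bridges with bridges and tails with tails.

Two bridges can be identified in as many ways as the covariance of their variables $g$. Two tails can be identified only if they have the same word and the same end in $U$, and then in one way. An inner product forces the two tails whose free ends it joins to be identified. It follows that the $G$ obey Wick's formula in the limit, and that $\langle Y,Y'\rangle$ tends in $L^2$ to $1$ or $0$, according as $Y$ and $Y'$ are the same vector or not. Finally let $R'=\mathcal W_\varphi(G)YY'^*$ be the matrix in the statement. By the diagram formula for Wick products, each of $\E\|R_\varphi\|_\HS^2$, $\E\langle R_\varphi,R'\rangle_\HS$ and $\E\|R'\|_\HS^2$ tends to $\E\,\mathcal W_\varphi(g)^2$. This proves the last claim.
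\end{proof}

A \emph{recolouring} $J$ of a regular shape assigns a replica index $j_e\in\{0,\dots,K\}$ to each tight edge with $m_e=2<\alpha$, and the index $0$ to the other tight edges. Its coefficient is $\theta_J=(-1/K)^{\#\{e:\,j_e\ne0\}}$. Define
$$M_F^\eps=\sum_J\theta_J\sum_\varphi\ \prod_{e\text{ tight}}h_{m_e}\big(w^{j_e}_{\varphi(e)}\big)\prod_{e\text{ not tight}}h_{m_e}(y_{\varphi(e)})\ \delta_{\varphi(u)}\delta_{\varphi(v)}^*,$$
where $\varphi$ runs over the injections under which every recoloured block is special.

Let $\mathcal V$ be the vertex set of $\G$. Over $\mathcal V$ take variables $y_z$, which are independent copies of $w$, and Gaussian variables $g$ as above, independent of them. On $\ell^2(\mathcal V)\otimes\F$ define the finite rank operator
\begin{equation}\label{eq:LF}
L_F^\eps=\sum_J\theta_J\sum_\varphi\ \prod_Bt_{\varphi(B)}^{m_B}\prod_{e}h_{m_e}(y_{\varphi(e)})\ \mathcal W_\varphi(g)\ (\delta_{\varphi(u')}\otimes\delta_\sigma)(\delta_{\varphi(v')}\otimes\delta_{\sigma'})^* .
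\end{equation}
Here $\varphi$ runs over the injections of the core that carry each recoloured block onto a copy in $\G^\eps$, and $e$ runs over the edges of the core that are not tight.

\begin{prop}\label{P:approx}
For regular shapes with $|F|\le D$ the following holds.
\begin{enumerate}
\item The matrices $(M_F-M_F^\eps)/N_F$ are negligible.
\item Fix a linear combination of matrices $M_F^\eps/N_F$ and their adjoints, with finitely many $F$ and $\eps$. Its norm converges in law to the norm of the same combination of the $L_F^\eps$ and their adjoints. The same holds for $\EV$ of its selfadjoint part.
\end{enumerate}
\end{prop}

\begin{proof}
1) We pass from $M_F$ to $M_F^\eps$ in three steps. Each difference is bounded by Proposition \ref{P:HS}, with $\zeta_z=(y_z,w_z^0,\dots,w_z^K)$.

First, if $\alpha>2$, replace $h_2(w)$ by $h_2(w)-\bar h$ on the tight double edges, where $\bar h=K^{-1}\sum_{j=1}^Kh_2(w^j)$. The variable $h_2(w)$ is centred, with tail index $\alpha/2\in(1,2)$. Truncate the summands at $s$, and use the second moment of the small parts and the first moment of the large parts. This gives $\Pb(K|\bar h|>s)\le CKs^{-\alpha/2}$. Hence $|\bar h|\le K^{2/\alpha-1}\xi^2$, where $\xi\ge1$ has tail $O(s^{-\alpha})$ uniformly in $K$. The difference is a bounded number of terms, each containing a factor $\bar h$. By the first bound of Lemma \ref{L:block}, it is $O_\Pb(K^{2/\alpha-1}N_F)$, uniformly in $K$.

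The function of each block now has the form $\sum_J\theta_J\prod_eh_{m_B}(w_e^{j_e})$. Second, multiply each of these terms by the indicator that the recoloured copy is special, one block at a time. Odd functions remain odd. For $m_B=2<\alpha$, any function $\sum_J\theta_Jf((w_e^{j_e})_e)$ has mean zero in each $\zeta_e$, because the coefficients of each edge sum to zero. Also $\sum_J|\theta_J|\le2^{|E_B|}$ and $q_1,q_2>1$. So, uniformly in $K$, Lemma \ref{L:block} bounds $A_B/b_B^{m_B}$ by a constant for the unchanged blocks, and by $C\|S_\eps\|_r^{m_B}$ for the difference, with $r=m_Bq_{m_B}$ and $q=m_Bq_{m_B-1}$. This step is therefore negligible.

Third, replace $w$ by $y$ on the edges that are not tight. We have $\|h_m(w_z)-h_m(y_z)\|_{q_m}\to0$ by uniform integrability, so this costs $o_\Pb(N_F)$.

2) Apply Lemma \ref{L:casc} with the smallest $\eps$. The blocks of a term of $M_F^\eps$, ordered by decreasing level, form a cascade of depth at most $D$, so they belong to $\Hc_n$. On a special copy, $\prod_eh_m(w_e)=(t_\psi^m+o(1))b_B^m$. Hence $M_F^\eps/N_F$ is the finite sum \eqref{eq:LF} over $\Hc_n$, up to $o_\Pb(1)$, with $R_\varphi$ in place of the Wick product and the rank one operator. The $y_z$ are independent of $\Hc_n$, so we may condition on $\Hc_n$ and apply Lemma \ref{L:gauss} to its vertex set. Up to $o_\Pb(1)$, the combination is then $\sum_{i,j}C_{ij}Y_iY_j^*$. The number of terms is tight, the $Y_i$ are asymptotically orthonormal, and $(C_{ij})$ converges in law to the matrix of the limit operator. Both claims follow. For $\alpha<2$ we have $R_\varphi=\delta_{\varphi(u)}\delta_{\varphi(v)}^*$, and Lemma \ref{L:gauss} is not needed.
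\end{proof}

\subsection{General Polynomials}

The Hilbert--Schmidt norm is too large for trees without heavy vertices, so we treat them separately. Let $\alpha>2$, and let $T$ be the simple path that reads $c_1\cdots c_p$. Let $T_i$ be $T$ with its $i$-th edge declared to be the core and the only block, and put $N_{T_i}=n^{\beta+p/2}$. The definitions of $M^\eps_{T_i}$ and $L^\eps_{T_i}$, and part 2) of Proposition \ref{P:approx}, apply without change.

\begin{lem}\label{L:path}
The matrices $n^{-\beta-p/2}\big(M_T-\sum_{i=1}^pM_{T_i}^\eps\big)$ are negligible. In particular $\|M_T\|=O_\Pb(n^{\beta+p/2})$.
\end{lem}

\begin{proof}
Let $\Phi(A_1,\dots,A_p)$ be the matrix product restricted to distinct indices $i_0,\dots,i_p$, so that $n^{-p/2}M_T=\Phi(X_{c_1},\dots,X_{c_p})$. Distribute $[n]$ uniformly at random into $p+1$ classes, with coordinate projections $Q_0,\dots,Q_p$. Then $\Phi(A_1,\dots,A_p)=(p+1)^{p+1}\E[Q_0A_1Q_1\cdots A_pQ_p]$, and therefore $\|\Phi\|\le C\prod_i\|A_i\|$.

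Put $\Theta=n^{1/4+1/(2\alpha)}$, which lies between $n^{1/\alpha}$ and $n^{1/2}$. Split each $X_c$ into three parts. The \emph{small} part has the entries with $|w|\le\Theta$. The \emph{special} part has the off-diagonal entries with $\eps<n^{-2/\alpha}|w|<1/\eps$. The \emph{middle} part has the rest.

By Bernstein's inequality, all rows of the small part have norm at most $2$ with probability tending to one. So its norm is $O_\Pb(1)$ by Theorem \ref{T:norm}(1). With probability $1-O(\eps^\alpha)-o(1)$, the middle part equals the matrix of the entries with $\Theta<|w|\le\eps n^{2/\alpha}$. By Theorem \ref{T:norm}(2), the mean norm of that matrix is at most $C(1+\eps^{1-\alpha/4}n^\beta)$.

Expand $\Phi$ multilinearly. By orthogonality, a term with at least two factors that are not small satisfies $\E\|\cdot\|_\HS^2\le Cn\Theta^{2(2-\alpha)}=o(n^{2\beta})$. After division by $n^\beta$, the term with only small factors is negligible by the bound on $\|\Phi\|$. So are the terms with one middle factor and $p-1$ small ones. There remain the terms with one special factor. In these we replace the small entries by the $y_z$. By orthogonality the error has $\E\|\cdot\|_\HS^2=o(1)\,n\,\E[w^2;|w|>\eps n^{2/\alpha}]=o(n^{2\beta})$, and the result is $n^{-p/2}\sum_iM^\eps_{T_i}$.
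\end{proof}

Let $\alpha>2$. Call an edge \emph{multiple} if $m_e\ge2$. A tree with a tour and exactly one multiple edge, of colour $c$ and multiplicity $m$, is determined by its two tail words $\sigma,\sigma'$. It has a single tour and no nontrivial automorphism, and
\begin{equation}\label{eq:one}
\hat P(T)=\hat P(\sigma c^m\bar\sigma'),\qquad\kappa(T)=m\beta,\qquad\ell(T)=0 .
\end{equation}
So $\kappa\ge k\beta$. If $k=1$, all active trees are simple paths, because a tour that repeats an edge must backtrack and so reads two equal adjacent letters. In that case $(\kappa,\ell)=(\beta,0)$.

\begin{proof}[Proof of Theorem \ref{T:main}]
Put $P_n=n^{-\kappa}(\log n)^{-\ell}P(X)$.

\emph{Reduction to regular shapes.} Suppose first that $\alpha<2$, or that $\alpha>2$ and $k\ge2$. In Proposition \ref{P:exp}, the trees without heavy vertices contribute $O_\Pb(n^\beta)=o_\Pb(n^\kappa)$, by Lemma \ref{L:path}, Lemma \ref{L:fold}(3) and \eqref{eq:upper}. For the other trees we use \eqref{eq:upper} and Lemma \ref{L:fold}. A term can survive in $P_n$ only if $T$ is dominant, $\rho(F)=\rho(T)$ and $\ell(F)=\ell(T)$. Deleting isolated vertices and collecting isomorphic shapes, we get
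\begin{equation}\label{eq:red}
P_n=\sum_FC_F\,M_F/N_F+o_\Pb(1)
\end{equation}
in norm. The sum is finite, it runs over pairwise non-isomorphic regular shapes, and the $C_F$ are constants. They are not all zero. Indeed, let $T_0$ be a dominant tree with the largest number of vertices. Among the foldings of dominant trees, the shape $T_0$ arises only from its own trivial folding, so $C_{T_0}=\hat P(T_0)/|\Aut T_0|\ne0$.

Put $P_n^\eps=\sum_FC_FM_F^\eps/N_F$ and $L^\eps=\sum_FC_FL_F^\eps$. By Proposition \ref{P:approx}(1), $P_n-P_n^\eps$ is negligible. If $\alpha>2$ and $k=1$, we let $F$ run instead over the shapes $T_i$ with $T$ active, and put $C_{T_i}=\hat P(T)$. Then $P_n-P_n^\eps$ is negligible by Lemma \ref{L:path}, Lemma \ref{L:fold}(3) and \eqref{eq:upper}.

\emph{Convergence.} By Proposition \ref{P:approx}(2), $\|L^\eps-L^{\eps'}\|$ is the limit in law of $\|P_n^\eps-P_n^{\eps'}\|$. So $L^\eps$ is Cauchy in probability for the operator norm as $\eps\to0$. Its limit $L$ is compact. It is selfadjoint, by the same argument applied to $L^\eps-(L^\eps)^*$. For fixed $\eps$, the eigenvalues of the selfadjoint part of $P_n^\eps$ converge in law to those of the selfadjoint part of $L^\eps$. Since $\EV$ is Lipschitz, letting $\eps\to0$ gives $\EV(P_n)\to\EV(L)$ in law.

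\emph{The limit is not zero.} If $\alpha>2$ and $k=1$, then \eqref{eq:LF} gives $L=\sum_ca_c\otimes\Lambda_c\ne0$. Here $a_c$ is realized on the single edges of colour $c$ in the first generation of $\G$, whose signs do not affect its eigenvalues.

In the other cases we must exclude cancellation between different shapes. Among the shapes with $C_F\ne0$, choose $F_0$ with the largest number $p$ of blocks. For $j\ge1$, look for an injection $\varphi_j$ of its core that carries the blocks onto copies in $\G$ with the original colours and with $2^{-j}<|t|<2^{1-j}$. Every $\mu_B$ gives this range a mass that tends to infinity. So $\varphi_j$ exists with probability tending to one, and almost surely it exists for infinitely many $j$. Choose it using auxiliary randomness and only the dyadic ranges of the sizes. Now condition on the structure of $\G$, the margins, the dyadic ranges and these choices. The sizes are then independent, they have densities, and they are independent of the variables $y$ and $g$.

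Fix $j$. Let $t_1,\dots,t_p$ be the sizes of the chosen copies, and $m_1,\dots,m_p$ the levels of the corresponding blocks of $F_0$. Consider the matrix entry of $L^\eps$ to which $(F_0,\varphi_j)$ contributes in \eqref{eq:LF}. For small $\eps$ it is a polynomial of degree at most $D$ in $t_1,\dots,t_p$, with coefficients that depend on the other variables. Let $\Gamma_j$ be the coefficient of $t_1^{m_1}\cdots t_p^{m_p}$.

A term that contributes to $\Gamma_j$ uses all $p$ chosen copies. By the choice of $F_0$ it uses no others. So $\Gamma_j$ does not depend on $\eps$ once $\eps$ is small. It is a linear combination of products $\prod_eh_{m_e}(y_{\varphi(e)})\,\mathcal W_\varphi(g)$ in the variables over the image of $\varphi_j$. Distinct products of this kind are linearly independent polynomials. Such a product, together with the monomial in the $t_i$ and the position of the entry, determines the shape up to isomorphism. Hence the product that belongs to $(F_0,\varphi_j)$ has as coefficient a positive multiple of $C_{F_0}$.

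Thus $\Gamma_j$ is a nonzero polynomial, and it is the same for all $j$ up to the names of its variables. Since $w$ has infinite support, $\Gamma_j\ne0$ with a fixed positive probability. The images of the $\varphi_j$ are disjoint, so these events are independent. Almost surely, $\Gamma_j\ne0$ for some $j$.

Finally, $L^\eps\to L$ almost surely along a subsequence. By Fubini's theorem, for almost all values of the other variables, the polynomials above converge for almost every $(t_1,\dots,t_p)$ in their range. They have bounded degree, so they converge coefficientwise. The corresponding entry of $L$ is therefore a polynomial in $t_1,\dots,t_p$ that has $\Gamma_j$ as a coefficient. On the event $\Gamma_j\ne0$ it is almost surely nonzero. Hence $L\ne0$ almost surely.
\end{proof}

\subsection{The Cyclic Monotone Regime}

\begin{proof}[Proof of Theorem \ref{T:cm}]
For $k=1$ we have already found $(\kappa,\ell)$ and $L$, for all $\alpha\in(2,4)$. Let $k\ge2$. As $\alpha$ varies in $(2,4)$, the active trees do not change, and each $\kappa(T)$ is an affine function of $\beta\in(0,1/2)$. We claim that an active tree with at least two multiple edges satisfies
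\begin{equation}\label{eq:two}
\kappa(T)\le(D-1)\beta-1/2 .
\end{equation}

Assign each heavy vertex to an edge that is tight at it. Assign each light vertex to its edge in the direction of a fixed heavy vertex. An edge $e$ then receives $i_e\in\{0,1,2\}$ vertices, with $i_e\le1$ if $m_e=1$, and $\sum_e(i_e-1)=1$. The number $\kappa(T)$ is the sum, over the edges, of the weights received minus $m_e/2$. The contribution of $e$ is
$$m_e\beta\ \ (i_e=2),\qquad 0\ \ (i_e=m_e=1),\qquad m_e\Big(\frac\beta2-\frac14\Big)\ \ (i_e=1,\ m_e\ge2),\qquad -\frac{m_e}2\ \ (i_e=0).$$
It is always at most $m_e\beta$. In the last two cases it is at most $m_e\beta-\beta-1/2$. One of these two cases occurs: if no $i_e$ vanishes, then exactly one edge has $i_e=2$, and there is a second multiple edge. Since $|T|\le D$, this proves \eqref{eq:two}.

For each such tree, the affine function $\kappa(T)-k\beta$ is thus negative at $\beta=0$. Let $\beta_P$ be the smallest zero of these functions in $(0,1/2)$, or $1/2$ if there is none. Put $\alpha_P=4/(1+2\beta_P)$. By \eqref{eq:two} there is no zero with $(D-k-1)\beta<1/2$, which gives the bound on $\alpha_P$. For $\beta>\beta_P$ some active tree has $\kappa(T)>k\beta$. This is part 2).

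Let $\beta<\beta_P$. By \eqref{eq:one}, the dominant trees are those with one multiple edge, of multiplicity $k$, and with coefficient $\Lambda_c(\sigma,\sigma')\ne0$. By the proof of Lemma \ref{L:fold}, only their trivial foldings preserve $\rho$: the vertices of the tails must stay alone, and the multiple edge cannot become a loop. In \eqref{eq:LF}, the two injections onto an edge of size $t$ add up to $\left(\begin{smallmatrix}0&t\\t&0\end{smallmatrix}\right)^k\otimes\delta_\sigma\delta_{\sigma'}^*$. Replicas occur only for $k=2$. They add a direct summand whose norm is at most $C/K$ times the largest squared size among the first $K$ replicas, and this is $O_\Pb(K^{2/\alpha-1})$. Letting $\eps\to0$, we get $L=\sum_ca_c^k\otimes\Lambda_c$. This is part 1).
\end{proof}

\section{Applications to Specific Polynomials}

We assume \eqref{H} and take $d=2$.

\begin{ejem}
Let $P$ be the anticommutator $x_1x_2+x_2x_1$ or the commutator $\mathrm i(x_1x_2-x_2x_1)$. For $2<\alpha<4$ we have $k=1$, and each $\Lambda_c$ has the nonzero eigenvalues $1$ and $-1$. Hence
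$$\EV\big(n^{-\beta}P(X)\big)\longrightarrow\EV(a_1)\sqcup(-\EV(a_1))\sqcup\EV(a_2)\sqcup(-\EV(a_2)).$$
This agrees with the formulas of \cite{CHS} for $\tau(b)=0$ and $\tau(b^2)=1$, with each matrix in turn playing the discrete role. For $\alpha<2$, the active trees are paths with two edges, and each is a single block. So $\kappa=\ell=1/\alpha$, and the norm has order $(n\log n)^{1/\alpha}$.
\end{ejem}

\begin{ejem}
The polynomial $P=x_1+x_2x_1x_2x_1x_2$ is studied in \cite{AC}. It has $k=1$, so part 1) of Theorem \ref{T:cm} applies for all $2<\alpha<4$. By \eqref{eq:Lambda}, both $\Lambda_1$ and $\Lambda_2$ have the nonzero eigenvalues $1,1,-1$. Each point $t$ of the two Poisson processes therefore gives the limiting eigenvalues $t$ and $-t$, both with multiplicity three.
\end{ejem}

\begin{ejem}
Let $P=x_1^2x_2x_1^2$ and $2<\alpha<4$. Then $P=U_{11211}+U_{112}+U_{211}+x_2$, so $k=2$. There is one active tree with two multiple edges. It is an edge of colour $2$ with a double edge of colour $1$ hanging from each end, and $\kappa(T)=4\beta-1/2$. Thus
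$$\kappa=\max\Big\{\frac4\alpha-1,\ \frac8\alpha-\frac52\Big\},\qquad\ell=0,\qquad\alpha_P=\frac83 ,$$
so the bound in Theorem \ref{T:cm} is attained. For $\alpha<8/3$, the foldings that preserve $\rho$ either keep the two double edges disjoint or identify them. The terms of \eqref{eq:LF} with replicas have Hilbert--Schmidt norm $O_\Pb(K^{2/\alpha-1})$, and the others give
$$L=a_1^2\,\mathbf Y a_1^2 .$$
Here $a_1^2$ is diagonal, and $\mathbf Y$ is an infinite symmetric matrix of independent copies of $w$. Unlike the cyclic monotone limit, this operator involves the whole law of $w$.
\end{ejem}

\begin{ejem}
Logarithms also occur with finite variance. Let $2<\alpha<4$ and
$$P=(x_1^2-1)\,x_2\,(x_1^2-1)\,x_2\,(x_1^2-1)=U_{11211211},$$
so that $k=2$. If the two letters $2$ use different edges, the tree has $r\le3$ double edges, which are disjoint. For $r\ge1$ it has $\kappa(T)=1/2+r(2\beta-1/2)$ and $\ell(T)=0$.

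If the two letters $2$ use the same edge, the middle four letters trace a hanging path of two double edges. The outer four letters may all use one edge. Then $\kappa(T)=6\beta-1$, the hanging path is a block with two edges, and $\ell(T)=2/\alpha$. The other choices for the outer letters give $\kappa(T)\in\{5\beta-1,\,5\beta-3/2,\,4\beta-1,\,3\beta-1/2\}$, and these trees are never dominant. So $\alpha_P=8/3$, and $\|P(X)\|$ has order
$$n^{4/\alpha-1}\quad\text{for }\tfrac83<\alpha<4,\qquad\qquad n^{12/\alpha-4}(\log n)^{2/\alpha}\quad\text{for }2<\alpha\le\tfrac83 .$$
\end{ejem}

\end{document}
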